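# How Far Can Tikhonov Regularisation Be Improved? A Phase Transition at the Hilbert–Schmidt Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slope estimator in the functional linear model can be assessed by any Schatten $p$-norm of its mean squared error operator. The case $p=1$ is the usual MSE. Chakraborty and Panaretos suggested the case $p=2$, the Hilbert–Schmidt risk, in their work on hybrid improvements of Tikhonov regularisation. We show that, for Gaussian covariates and errors and polynomially decaying eigenvalues, $p=2$ is the exact threshold for first-order improvement. Let the ridge parameter and the variance of the Tikhonov estimator tend to zero, and fix a slope at which its squared bias is negligible relative to its variance. If $2\le p<\infty$, any estimator that is asymptotically no worse on a ball around this slope has a risk ratio tending to one there. If $p<2$, the ratio can tend to zero. We also determine the minimax rate over the Hall–Horowitz classes for every $p$, and show that no estimator attains it for two values of $p$. Finally, we construct a hybrid estimator of data-driven dimension that adapts optimally to the smoothness of the slope. Adaptation is free for $p<2$, costs an explicit logarithmic factor for $p=2$, and costs a power of the sample size for $p>2$.

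**Keywords:** adaptation, admissibility, functional data analysis, minimax lower bound, ridge regression, Schatten norm, superefficiency.

## 1. Introduction

### 1.1 Functional Linear Models and their Risk Functions

Let $(y_i,X_i)$, $i=1,\dots,n$, be independent observations from the model
$$y=\langle X,\beta\rangle+\epsilon,$$
where the covariate $X$ and the unknown slope $\beta$ belong to a separable Hilbert space $\mathcal H$. Write $\hat{\mathscr K}=n^{-1}\sum_iX_i\otimes X_i$ for the empirical covariance, $(\hat\lambda_j,\hat\phi_j)$ for its spectrum, and $\hat C=n^{-1}\sum_iy_iX_i$. The *Tikhonov estimator* is $\hat\beta_{TR}=(\hat{\mathscr K}+\rho\mathscr I)^{-1}\hat C$. Hall and Horowitz (2007) gave conditions under which it attains the minimax rate in mean squared error (MSE).

Chakraborty and Panaretos (2016) introduced the *hybrid estimator*
$$\hat\beta_{r,\rho}=\sum_{j\le r}\frac{\langle\hat C,\hat\phi_j\rangle}{\hat\lambda_j}\hat\phi_j+\sum_{j>r}\frac{\langle\hat C,\hat\phi_j\rangle}{\hat\lambda_j+\rho}\hat\phi_j ,$$
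which exempts $r$ principal components from the penalty. For fixed $r$, they proved that it retains the minimax rate. They also proved that it gains a term of order $\rho^2$ over $\hat\beta_{TR}$ when $\rho$ decays slowly and $\beta$ has a component in the leading eigenspace.

The MSE is the trace of the operator $\mathbb E\{(\delta-\beta)\otimes(\delta-\beta)\}$. In their Section 2, Chakraborty and Panaretos remark that their results are unchanged if the trace is replaced by the Hilbert–Schmidt norm. Both criteria belong to the scale
$$R_p(\delta,\beta)=\big\|\mathbb E_\beta\{(\delta-\beta)\otimes(\delta-\beta)\}\big\|_p,\qquad 1\le p\le\infty,$$
where $\|\cdot\|_p$ is the Schatten norm. At the far end, $R_\infty$ is the largest MSE incurred when $\delta$ is plugged into a linear functional of unit norm. The use of the whole error matrix to assess ridge regression goes back to Theobald (1974).

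### 1.2 Improving on Tikhonov Regularisation and Our Contributions

Under ordinary quadratic losses there is much room for improvement. Suitably tuned spectral truncation is within a constant factor of ridge regression in prediction risk, and can be far better. This was shown by Dhillon et al. (2013) for fixed designs and by Kim et al. (2026) for random ones. Data-driven procedures adapt to unknown smoothness at no cost in rate (Cavalier and Tsybakov, 2002; Comte and Johannes, 2012). Every parameter can even be a point of superefficiency (Brown, Low and Zhao, 1997).

We ask how much of this room remains under the Hilbert–Schmidt risk, when arbitrary estimators are allowed. For Gaussian models with eigenvalues of order $j^{-\alpha}$, the answers are as follows.

1. Suppose that $\rho$ and the variance of $\hat\beta_{TR}$ tend to zero, and that its bias at $\beta_0$ is negligible. For $2\le p<\infty$, no estimator gains a fixed percentage at $\beta_0$ without losing a fixed percentage nearby. For $p<2$, the risk at $\beta_0$ can be reduced by an unbounded factor with no asymptotic loss anywhere (Theorem 1).
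2. If the coefficients of $\beta$ decay as $j^{-\eta}$, the minimax rate is $n^{-(2\eta-1)/(\alpha+2\eta-1+1/p)}$ (Theorem 3). No estimator attains it for two values of $p$ (Corollary 1). Thus the upper bounds of Chakraborty and Panaretos carry over to the Hilbert–Schmidt risk, but the minimaxity of their tuning does not.
3. The cost of adapting to $\eta$ is nil for $p<2$, logarithmic for $p=2$, and polynomial for $p>2$. A hybrid estimator with data-driven $r$ is optimal in each case, up to constants for $p\le2$ and in the exponent for $p>2$ (Theorems 4 and 5).

The closest earlier lower bounds are the bias–variance inequalities of Low (1995) and Derumigny and Schmidt-Hieber (2023). In the white noise model, the latter bound the variance at every interior parameter when the target is one function value, and the worst-case integrated variance when it is the whole function. Our Theorem 2(a) is an analogue of their second result. Theorem 2(b) gives a bound at each individual slope for the whole function, and Theorem 1 has an exact constant.

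The proofs combine the Bayesian route to admissibility (Blyth, 1951), constrained risk inequalities (Brown and Low, 1996), and the sign mixtures of minimax testing (Ingster and Suslina, 2003). The logarithmic factor at $p=2$ parallels the one found by Efromovich and Low (1996) for quadratic functionals. A conflict between global and pointwise risks was studied by Cai, Low and Zhao (2007).

Section 2 fixes notation and Section 3 explains why $p=2$ is critical. Section 4 states the lower bounds, and Section 5 treats adaptation. All proofs are in Section 6.

## 2. Preliminaries

The following assumptions are in force throughout.

**(A1)** $X$ is a centred Gaussian element with covariance $\mathscr K=\sum_j\lambda_j\phi_j\otimes\phi_j$, where $\{\phi_j\}_{j\ge1}$ is an orthonormal basis of $\mathcal H$. The error $\epsilon\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $X$.

**(A2)** The $\lambda_j$ are non-increasing, and $c_0j^{-\alpha}\le\lambda_j\le C_0j^{-\alpha}$ for some $\alpha>1$ and $c_0,C_0>0$.

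Eigenvalue ties are allowed. The lower bounds apply even to estimators that know $\mathscr K$ and $\sigma$.

Fix $d>0$. For $\eta>1/2$, put $\nu=2\eta-1$ and
$$\mathcal B_\eta(d)=\{\beta:|\langle\beta,\phi_j\rangle|\le dj^{-\eta}\text{ for all }j\},\qquad \bar R_p(\delta,\eta)=\sup_{\beta\in\mathcal B_\eta(d)}R_p(\delta,\beta),\qquad \gamma_p(\eta)=\frac{\nu}{\nu+\alpha+1/p}.$$
The positive constants $c,C$ may depend on the fixed parameters but not on $n$, and may change from line to line.

For a random element $Z$, and with $1/p+1/p'=1$, define
$$N_p(Z)^2=\sup\{\mathbb E\langle\mathscr WZ,Z\rangle:\ \mathscr W\ge0,\ \|\mathscr W\|_{p'}\le1\}.$$
By duality $R_p(\delta,\beta)=N_p(\delta-\beta)^2$, and this formula defines the risk in $[0,\infty]$ for every estimator. It shows that $R_p$ is the worst case over a family of weighted quadratic risks. It also shows that $N_p$ obeys the triangle inequality, that multiplying $Z$ by an indicator cannot increase $N_p(Z)$, and that
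$$\|\mathbb EZ\|^2\le N_\infty(Z)^2\le N_p(Z)^2\le\mathbb E\|Z\|^2,\qquad N_p(Z)^2\ge\big\|(\mathbb E\langle Z,\phi_j\rangle^2)_j\big\|_{\ell^p}.\tag{2.1}$$
For positive operators and $1\le p<\infty$, one has $\|\mathscr A+\mathscr B\|_p^p\ge\|\mathscr A\|_p^p+\|\mathscr B\|_p^p$ (McCarthy, 1967). Hence
$$N_p(Z)^{2p}\ge\|\mathbb EZ\|^{2p}+\sum_j\big(\operatorname{Var}\langle Z,\phi_j\rangle\big)^p.\tag{2.2}$$

Write $\mathscr K_\rho=\mathscr K+\rho\mathscr I$ and $\hat{\mathscr K}_\rho=\hat{\mathscr K}+\rho\mathscr I$. The leading bias and variance of $\hat\beta_{TR}$ are
$$b(\beta)=-\rho\mathscr K_\rho^{-1}\beta,\qquad \mathscr V=\frac{\sigma^2}{n}\mathscr K\mathscr K_\rho^{-2}.$$
By (A2), $\|\mathscr V\|_p\asymp n^{-1}\rho^{-1-1/(p\alpha)}$ for $\rho\le1$.

Finally, $\hat{\mathscr K}$ has rank $n$ almost surely. With $\theta_j=\langle\beta,\hat\phi_j\rangle$,
$$z_j:=(n/\hat\lambda_j)^{1/2}\langle\hat C,\hat\phi_j\rangle=(n\hat\lambda_j)^{1/2}\theta_j+\sigma\xi_j,\qquad j\le n,\tag{2.3}$$
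where the $\xi_j$ are independent standard Gaussian variables given $\mathbf X=(X_1,\dots,X_n)$.

## 3. Motivation: One Block of Coefficients

This section is heuristic and is not used in the proofs. Consider $k$ coefficients, each observed with independent noise of variance $v$, and let $s$ be their sum of squares.

Retaining the block produces an error operator with $k$ eigenvalues equal to $v$, at a cost of $k^{1/p}v$. Discarding it produces an operator of rank one, at a cost of $s$ for every $p$. One would therefore like to discard the block when $s<k^{1/p}v$. However, a signal of unknown direction can be detected reliably only when $s$ is much larger than $k^{1/2}v$.

When $p<2$, every signal worth retaining is detectable, so the data can make the choice. When $p\ge2$, some signals worth retaining cannot be reliably told apart from zero. An estimator that protects itself against them must then pay for the variance even when the block is empty.

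## 4. The Limits of Improvement

### 4.1 First-Order Admissibility

Our main result makes this dichotomy exact.

**Theorem 1.** *Let $1\le p<\infty$, and let $\rho=\rho_n\to0$ with $\|\mathscr V\|_p\to0$. Let $\beta_0\in\mathcal H$ satisfy $\|b(\beta_0)\|^2=o(\|\mathscr V\|_p)$.*

*(a) Let $p\ge2$, and let $\Theta$ be a fixed ball of positive radius centred at $\beta_0$. If the estimators $\delta_n$ satisfy*
$$\limsup_{n\to\infty}\ \sup_{\beta\in\Theta}\frac{R_p(\delta_n,\beta)}{R_p(\hat\beta_{TR},\beta)}\le1,\tag{4.1}$$
*then $R_p(\delta_n,\beta_0)/R_p(\hat\beta_{TR},\beta_0)\to1$.*

*(b) Let $p<2$. There are estimators $\delta_n$, depending on $\beta_0$ and $\sigma$, which satisfy (4.1) with $\Theta=\mathcal H$ and for which $R_p(\delta_n,\beta_0)/R_p(\hat\beta_{TR},\beta_0)\to0$.*

**Remark 1.** Suppose that $\nu<2\alpha$ and that $\rho$ has the optimal order given in Theorem 3 below. The bias condition then holds whenever $\langle\beta_0,\phi_j\rangle=o(j^{-\eta})$, by (6.9). The hybrid estimator with fixed $r$ then satisfies (4.1) on balls, by Lemma 1.

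**Remark 2.** Theorem 1 does not exclude gains of lower order. It also makes no claim when the bias dominates, which is the regime of Theorem 3 of Chakraborty and Panaretos (2016). Their estimator improves on the bias. Part (a) shows that, in Hilbert–Schmidt risk, the variance cannot be improved in a similar way.

### 4.2 Rates of Convergence

The next result is non-asymptotic and places no condition on the Tikhonov bias.

**Theorem 2.** *For each $\eta>1/2$ there are constants $c_1,c,C>0$ with the following property. Let $k\ge n^{1/(\nu+\alpha+1)}$ be an integer, and let $\delta$ satisfy $\bar R_\infty(\delta,\eta)\le c_1k^{-\nu}$. Then, for all $1\le q\le\infty$,*

*(a) $\bar R_q(\delta,\eta)\ge c\,k^{\alpha+1/q}/n$;*

*(b) for every $\beta_0\in\mathcal B_\eta(d/2)$,*
$$R_q(\delta,\beta_0)\ge c\,\frac{k^{\alpha+1/q}}{n}\exp\Big(-\frac{Cn^2}{k^{2\nu+2\alpha+1}}\Big).$$

Part (a) yields the minimax rate, which for $p=1$ is that of Hall and Horowitz (2007).

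**Theorem 3.** *For all $1\le p\le\infty$ and $\eta>1/2$,*
$$\inf_\delta\bar R_p(\delta,\eta)\asymp n^{-\gamma_p(\eta)}.$$
*If $\nu<2\alpha$ and $\rho\asymp n^{-\alpha/(\nu+\alpha+1/p)}$, this rate is attained by $\hat\beta_{TR}$, and by $\hat\beta_{r,\rho}$ for every fixed $r$.*

**Corollary 1.** *Let $1<p\le\infty$, and suppose that $\bar R_p(\delta_n,\eta)=O(n^{-\gamma_p(\eta)})$. Then the following hold for some $c>0$ and all large $n$.*

*(a) If $p\ge2$, then $R_p(\delta_n,\beta_0)\ge cn^{-\gamma_p(\eta)}$ at every $\beta_0\in\mathcal B_\eta(d/2)$.*

*(b) If $1\le q<p$, then $\bar R_q(\delta_n,\eta)\ge cn^{(\alpha+1/q)/(\nu+\alpha+1/p)-1}$, which exceeds $n^{-\gamma_q(\eta)}$ by a power of $n$. If also $p\ge2$, the same bound holds for $R_q(\delta_n,\beta_0)$ at every $\beta_0\in\mathcal B_\eta(d/2)$.*

**Remark 3.** By part (a), an estimator that is rate-minimax in Hilbert–Schmidt risk converges no faster at $\beta=0$ than in the worst case. By part (b), if $\eta\le3/4$, its MSE fails to tend to zero at every slope in $\mathcal B_\eta(d/2)$.

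## 5. The Adaptive Hybrid Estimator

### 5.1 Definition

We select the number of unpenalised components by testing dyadic blocks of the variables (2.3). Tests on dyadic sets of empirical principal components were used by Hilgert, Mas and Verzelen (2013) for signal detection. The selection rule is in the spirit of Lepski (1990).

For $r\in\{1,2,4,\dots\}$ with $r\le n/2$, let
$$I_r=\{j:r/2<j\le r\},\qquad h_r=r^{1/p}+\sqrt{r\log n}+\log n.$$
Let $\hat\sigma^2$ be the average of $z_j^2$ over $n/2<j\le n$. Call $r$ *eligible* if $\hat\lambda_r\ge1/n$. Given a constant $A$, call $r$ *significant* if
$$Q_r:=\sum_{j\in I_r}(z_j^2-\hat\sigma^2)>A\hat\sigma^2h_r .$$

**Definition 1 (Adaptive Hybrid Estimator).** Let $r_0$ be a power of two, possibly $1$. Let $\hat r$ be the largest eligible $r$ that is significant or satisfies $r\le r_0$. Define $\hat\beta_{AH}=\hat\beta_{\hat r,\hat\rho}$, where $\hat\rho=\hat\lambda_{\hat r}$. If no $r$ is eligible, set $\hat\beta_{AH}=0$.

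The construction needs one principal component analysis. With $r_0=1$, it uses none of $\mathscr K,\sigma,\alpha,\eta,d$.

### 5.2 Theoretical Properties

Define
$$\psi_p(\eta)=\begin{cases}n^{-\gamma_p(\eta)},&1\le p<2,\\[2pt] \big(\sqrt{\log n}/n\big)^{\gamma_2(\eta)},&2\le p\le\infty.\end{cases}$$

**Theorem 4.** *There is an absolute constant $A_0$ such that, if $A\ge A_0$ and $r_0^\alpha=o(n)$, then for $1\le p\le\infty$ and every $\eta>1/2$,*
$$\bar R_p(\hat\beta_{AH},\eta)=O\Big(\frac{r_0^{\alpha+1/p}}n+\min\{r_0^{-\nu},\psi_p(\eta)\}\Big).$$
*In particular, $r_0=1$ gives the rate $\psi_p(\eta)$ for every $\eta$.*

For $p<2$ this is the minimax rate on all the classes simultaneously, so Corollary 1(a) fails for every $p<2$. For $p\ge2$ the rate is slower than minimax, and the loss is unavoidable.

**Theorem 5.** *Let $2\le p\le\infty$, and let $\delta_n$ be any sequence of estimators.*

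*(a) Suppose that $R_p(\delta_n,\beta_0)=O(n^{-g})$ at one $\beta_0\in\mathcal B_\eta(d/2)$, where $g>1-(\alpha+1/p)/(\nu+\alpha+1/2)$. Then $\bar R_p(\delta_n,\eta)\ge c\,\psi_p(\eta)$ for all large $n$.*

*(b) Let $e(\eta)=\liminf_n\{-\log\bar R_p(\delta_n,\eta)/\log n\}$. There is a $\kappa$ with $0\le\kappa<1/(\alpha+1/p)$ such that, for all $\eta>1/2$,*
$$e(\eta)\le\min\big\{1-\kappa(\alpha+1/p),\ \max\{\kappa(2\eta-1),\gamma_2(\eta)\}\big\}.$$
*Conversely, $\hat\beta_{AH}$ with $r_0\asymp n^\kappa$ has at least the exponent on the right, for all $\eta$.*

**Remark 4.** For $p=2$, the condition in (a) is $g>\gamma_2(\eta)$. Any polynomial gain at a single such slope therefore costs the factor $(\log n)^{\gamma_2(\eta)/2}$ in the worst case. For $p>2$, part (b) shows that no estimator has the minimax exponent on two different classes. It also shows that every estimator is matched in exponent, on all classes at once, by a member of the hybrid family.

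## 6. Proofs of Formal Statements

Put $\Delta=\hat{\mathscr K}-\mathscr K$, $\mathscr T=\mathscr K\mathscr K_\rho^{-1}$, $\mathscr G=\mathscr K_\rho^{-1/2}\Delta\mathscr K_\rho^{-1/2}$ and $x_j=\lambda_j/\rho$. For $\rho\le1$, (A2) gives
$$\operatorname{tr}\mathscr T\asymp\sum_j\min(1,x_j)\asymp\rho^{-1/\alpha}.\tag{6.1}$$

The operator $\mathscr G$ is the error of a Gaussian sample covariance whose mean $\mathscr T$ has $\|\mathscr T\|_\infty\le1$. By Koltchinskii and Lounici (2017), if $\operatorname{tr}\mathscr T\le n$ and $1\le x\le n$, then $\|\mathscr G\|_\infty\le C\{(\operatorname{tr}\mathscr T/n)^{1/2}+(x/n)^{1/2}\}$ with probability at least $1-e^{-x}$, where $C$ is absolute. In particular,
$$\mathbb P\big[\|\mathscr G\|_\infty>C\{(\operatorname{tr}\mathscr T/n)^{1/2}+n^{-1/4}\}\big]\le e^{-\sqrt n}.\tag{6.2}$$
For a fixed vector $g$ and a fixed bounded operator $\mathscr A$, Gaussian fourth moments give
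$$\mathbb E\|\mathscr A\Delta g\|^2\le n^{-1}\mathbb E\{\langle X,g\rangle^2\|\mathscr AX\|^2\}\le3n^{-1}\langle\mathscr Kg,g\rangle\operatorname{tr}(\mathscr A\mathscr K\mathscr A^*).\tag{6.3}$$

We begin with three lemmas. The first linearises the Tikhonov estimator. With $U=n^{-1}\sum_i\epsilon_iX_i$, write
$$\hat\beta_{TR}-\beta=\hat b+\hat Z,\qquad \hat b=-\rho\hat{\mathscr K}_\rho^{-1}\beta,\qquad \hat Z=\hat{\mathscr K}_\rho^{-1}U.$$
The element $Z=\mathscr K_\rho^{-1}U$ is centred, with covariance $\mathscr V$.

**Lemma 1.** *Let $\rho\to0$, $n\rho\ge1$, $k=\rho^{-1/\alpha}$ and $1\le p\le\infty$. The following hold uniformly for $\beta$ in a bounded set.*

*(a) $\mathbb E\|\hat b-b(\beta)\|^2=O(k/n)$ and $N_p(\hat Z-Z)^2=o(\|\mathscr V\|_p)$.*

*(b) $R_p(\hat\beta_{TR},\beta)^{1/2}=\|\mathscr V+b(\beta)\otimes b(\beta)\|_p^{1/2}+o(\|\mathscr V\|_p^{1/2})$.*

*(c) $\mathbb E\|\hat\beta_{r,\rho}-\hat\beta_{TR}\|^2=O(\rho^2+1/n)$ for fixed $r$.*

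*Proof.* (a) We have $k\le n^{1/\alpha}=o(n)$. By (6.2), there are $\varepsilon_n\to0$ such that $\|\mathscr G\|_\infty\le\varepsilon_n$ outside an event of probability at most $e^{-\sqrt n}$. That event contributes $o(1/n)$ to both quantities, because $\|\hat b-b(\beta)\|\le2\|\beta\|$ and $\mathbb E(\|\hat Z-Z\|^2\mid\mathbf X)\le\sigma^2\operatorname{tr}\hat{\mathscr K}/(n\rho^2)$.

Now let $\|\mathscr G\|_\infty\le\varepsilon_n\le1/2$. Then $\hat{\mathscr K}_\rho^{-2}\le\rho^{-1}\hat{\mathscr K}_\rho^{-1}\le2\rho^{-1}\mathscr K_\rho^{-1}$. Writing $b=b(\beta)$, we have $\hat b-b=-\hat{\mathscr K}_\rho^{-1}\Delta b$, so
$$\|\hat b-b\|^2\le2\rho^{-1}\|\mathscr K_\rho^{-1/2}\Delta b\|^2.$$
Since $\langle\mathscr Kb,b\rangle\le\rho\|\beta\|^2$, the first claim follows from (6.3) and (6.1).

Next, $\hat Z-Z=\mathscr K_\rho^{-1/2}\{(\mathscr I+\mathscr G)^{-1}-\mathscr I\}\mathscr K_\rho^{-1/2}U$. Given $\mathbf X$, this is centred, and its covariance has $p$-norm at most
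$$\frac{4\varepsilon_n^2\sigma^2}{n\rho}\|\mathscr T+\mathscr G\|_p\le\frac{8\varepsilon_n^2\sigma^2}{n\rho}\{\operatorname{tr}(\mathscr T+\mathscr G)\}^{1/p}.$$
By Jensen's inequality, the expectation of the right side is $O(\varepsilon_n^2k^{1/p}/(n\rho))=o(\|\mathscr V\|_p)$.

(b) Use (a), the triangle inequality, and $k/n=o(\|\mathscr V\|_p)$.

(c) By (2.3), the difference equals $\sum_{j\le r}\rho(\hat\lambda_j+\rho)^{-1}\{\theta_j+\sigma\xi_j(n\hat\lambda_j)^{-1/2}\}\hat\phi_j$. It therefore suffices to show that $\mathbb E\hat\lambda_r^{-2}=O(1)$. Restricting $\hat{\mathscr K}$ to the span of $\phi_1,\dots,\phi_r$ gives $\hat\lambda_r^{-1}\le n\lambda_r^{-1}\operatorname{tr}(W^{-1})$, where $W$ is a standard $r\times r$ Wishart matrix with $n$ degrees of freedom. Each diagonal entry of $W^{-1}$ is distributed as $1/\chi^2_{n-r+1}$, whose second moment is $O(n^{-2})$. ∎

The second lemma concerns random perturbations of a slope $\beta_0$. Fix a finite set $J$ and numbers $\tau_j>0$. Let $u=\sum_{j\in J}\omega_j\tau_j\phi_j$, where the $\omega_j$ are independent uniform signs. The subscripts $0$ and $\omega$ refer to the laws of the data at $\beta_0$ and at $\beta_0+u$. The expectation $\bar{\mathbb E}$ averages over both $\omega$ and the data, and $\bar{\mathbb P}$ is the resulting law of the data. For an estimator $\delta$ with finite risk at each $\beta_0+u$, put
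$$X_{ij}=\langle X_i,\phi_j\rangle,\quad v_j=\frac{\sigma^2}{n\lambda_j},\quad t_j=\frac{\tau_j^2}{v_j},\quad \delta_j=\langle\delta-\beta_0,\phi_j\rangle,\quad m_j=\frac{\bar{\mathbb E}(\omega_j\delta_j)}{\tau_j},$$
$$\bar B=\bar{\mathbb E}\|\mathbb E_\omega\delta-\beta_0-u\|^2,\qquad H_j=\frac{\tau_j}{\sigma^2}\sum_iX_{ij}\big(y_i-\langle X_i,\beta_0+u-\omega_j\tau_j\phi_j\rangle\big).$$

**Lemma 2.** *Suppose that all $t_j\le1$. Then*

*(a) $\bar B\ge\sum_j\tau_j^2(1-m_j)^2$;*

*(b) $\bar{\mathbb E}(\delta_j\tanh H_j)=\tau_jm_j$, $\ \bar{\mathbb E}H_j^2\le4t_j$ and $\bar{\mathbb E}H_j^4\le Ct_j^2$;*

*(c) $\mathrm{KL}(\mathbb P_0\,\|\,\bar{\mathbb P})\le\sum_jt_j^2+n^{-1}(\sum_jt_j)^2$.*

*Proof.* (a) The $j$th coordinate of the bias, multiplied by $\omega_j$, has mean $\tau_j(m_j-1)$. Apply Jensen's inequality and sum over $j$.

(b) Given the data and the other signs, the log-odds of $\omega_j=1$ equal $2H_j$. The conditional mean of $\omega_j$ is therefore $\tanh H_j$, which proves the identity. Moreover, $H_j$ is distributed as $(t_j\chi)^{1/2}\xi+\omega_jt_j\chi$, where $\chi\sim\chi_n^2/n$, $\xi\sim N(0,1)$ and $\omega_j$ are independent. This gives the moment bounds.

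(c) Work under $\mathbb P_0$. Let $g_j=\tau_j\sigma^{-2}\sum_iX_{ij}\epsilon_i$ and $\Gamma_{jl}=\tau_j\tau_l\sigma^{-2}\sum_iX_{ij}X_{il}$, so that $g\sim N(0,\Gamma)$ given $\mathbf X$. The density $d\bar{\mathbb P}/d\mathbb P_0$ is the average over $\omega$ of $\exp(\omega^\top g-\omega^\top\Gamma\omega/2)$. Tilting the law of $\omega$ by $\exp(\omega^\top g)$ leaves the signs independent, with means $\tanh g_j$. Jensen's inequality under the tilted law gives
$$\log\frac{d\bar{\mathbb P}}{d\mathbb P_0}\ge\sum_j\log\cosh g_j-\frac12\sum_j\Gamma_{jj}-\frac12\sum_{j\ne l}\Gamma_{jl}\tanh g_j\tanh g_l .$$
Here $\log\cosh x\ge x^2/2-x^4/12$, $\ \mathbb E_0g_j^2=\mathbb E_0\Gamma_{jj}=t_j$ and $\mathbb E_0g_j^4\le9t_j^2$. Since $\tanh$ is odd and $1$-Lipschitz, the Gaussian covariance identity gives $|\mathbb E_0(\tanh g_j\tanh g_l\mid\mathbf X)|\le|\Gamma_{jl}|$. Finally, $\mathbb E_0\Gamma_{jl}^2=t_jt_l/n$ for $j\ne l$. Taking expectations proves (c). ∎

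The third lemma controls the empirical spectrum, by a Sylvester equation argument as in Davis and Kahan (1970). Let $\hat{\mathscr Q}_k$ be the projection onto the orthogonal complement of $\hat\phi_1,\dots,\hat\phi_k$.

**Lemma 3.** *For large $n$ there are an integer $M\asymp n$ and an event $\Omega$, determined by $\mathbf X$, with $\mathbb P(\Omega^c)\le e^{-\sqrt n}$, on which $\hat\lambda_j\ge cj^{-\alpha}$ for $j\le M$ and $\hat\lambda_j\le Cj^{-\alpha}$ for $j\le n$. Moreover, for $k\le M$ and $\beta\in\mathcal B_\eta(d)$,*
$$\mathbb E\{\mathbf 1_\Omega\|\hat{\mathscr Q}_k\beta\|^2\}\le C(k^{-\nu}+k^\alpha/n).$$

*Proof.* Take $M=\lfloor cn\rfloor$ with $c$ small, $\rho=\lambda_M/2$ and $\Omega=\{\|\mathscr G\|_\infty\le1/2\}$. The probability bound follows from (6.1) and (6.2). On $\Omega$ we have $\mathscr K_\rho/2\le\hat{\mathscr K}_\rho\le3\mathscr K_\rho/2$. Hence $\lambda_j/2-\lambda_M/4\le\hat\lambda_j\le3\lambda_j/2+\lambda_M/4$, which gives the eigenvalue bounds.

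Choose $l=\lfloor c'k\rfloor$, with $c'$ so small that $\hat\lambda_{k+1}\le\lambda_l/2$ on $\Omega$. If $l=0$, then $k$ is bounded and the claim is trivial. Otherwise let $g_i=\sum_{j\le l}\lambda_j^{-i}\langle\beta,\phi_j\rangle\phi_j$ for $i\ge0$. Then $\|\beta-g_0\|^2\le Ck^{-\nu}$ and $g_i=\hat{\mathscr K}g_{i+1}-\Delta g_{i+1}$. On $\Omega$ it follows that
$$\|\hat{\mathscr Q}_kg_i\|\le(\lambda_l/2)\|\hat{\mathscr Q}_kg_{i+1}\|+\|\Delta g_{i+1}\|.$$
Since $(\lambda_l/2)^i\|g_i\|\to0$, iteration gives $\|\hat{\mathscr Q}_kg_0\|\le\sum_{i\ge0}(\lambda_l/2)^i\|\Delta g_{i+1}\|$. By (6.3), $\mathbb E\|\Delta g_{i+1}\|^2\le Cn^{-1}\lambda_l^{-2i-1}$. Minkowski's inequality now yields $\mathbb E\{\mathbf 1_\Omega\|\hat{\mathscr Q}_kg_0\|^2\}\le C/(n\lambda_l)\le Ck^\alpha/n$. ∎

**Proof of Theorem 1.** Put $k=\rho^{-1/\alpha}$ and write $\delta=\delta_n$. The assumptions imply $n\rho\to\infty$, $k\to\infty$ and $k=o(n)$. They also give $\|\mathscr V\|_\infty=o(\|\mathscr V\|_p)$ and, by Lemma 1, $R_p(\hat\beta_{TR},\beta_0)\sim\|\mathscr V\|_p$.

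(a) We build a prior for which $\hat\beta_{TR}$ is asymptotically Bayes. We then show that $\delta$ must be close to the Tikhonov rule under this prior, and transfer the conclusion to $\beta_0$.

*Step 1: the prior.* Let $J=\{1,\dots,n\}$, and let all sums over $j$ run over $J$. Put $w_j=x_j/(1+x_j)$. The eigenvalues of $\mathscr V$ are
$$V_j=w_j^2v_j=\frac{\sigma^2}{n\rho}\,\frac{x_j}{(1+x_j)^2}.$$
Define
$$a_j=V_j^{p-1},\qquad F=\sum_jV_j^p,\qquad B=\Big(\sum_j\frac{V_j^p}{x_j}\Big)^{1/p},\qquad \tau_j^2=\frac{\sigma^2}{n\rho}\Big(\frac{V_j}{B}\Big)^{p-1}.$$
Direct substitution shows that
$$\|b(u)\|^2=\sum_j\tau_j^2(1-w_j)^2=B,\qquad B^{p-1}\tau_j^2(1-w_j)=a_jv_jw_j .\tag{6.4}$$

Since $k=o(n)$, we have $F\sim\|\mathscr V\|_p^p$. Because $p\ge2$, each of the functions
$$\frac{x^{p-1}}{(1+x)^{2p}},\qquad\frac{x^{p-1}}{(1+x)^{2p-2}},\qquad\frac{x^{p}}{(1+x)^{2p-2}}$$
is at most $\min(1,x)$. Using (6.1), and the indices $k\le j\le2k$ for the lower bound on $B$, we obtain in turn
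$$B\asymp\|\mathscr V\|_p,\qquad\|u\|^2\le C\|\mathscr V\|_p,\qquad t_j=x_j(V_j/B)^{p-1}\le Ck^{1/p-1}\min(1,x_j).$$
Thus $\beta_0+u\in\Theta$ for large $n$, and
$$\max_jt_j\to0,\qquad\sum_jt_j\le Ck^{1/p},\qquad\sum_jt_j^2\le Ck^{2/p-1}.\tag{6.5}$$
As $p\ge2$, Lemma 2(c) shows that $\mathrm{KL}(\mathbb P_0\,\|\,\bar{\mathbb P})=O(1)$.

*Step 2: comparison of average risks.* Eigenvalue interlacing gives $\|\mathscr V+b\otimes b\|_p^p\le(\|b\|^2+\|\mathscr V\|_\infty)^p+\|\mathscr V\|_p^p$ for every vector $b$. Lemma 1(b), (6.4) and the bias condition therefore imply that $R_p(\hat\beta_{TR},\beta_0+u)^p\le B^p+F+o(F)$, uniformly in $\omega$.

Let $\bar V_j=\bar{\mathbb E}\operatorname{Var}_\omega(\delta_j)$. Combine the last bound with (4.1) and (2.2), and average over $\omega$ using Jensen's inequality. This gives
$$\bar B^p+\sum_j\bar V_j^p\le B^p+F+o(F).\tag{6.6}$$
Bounding each $p$th power below by its tangent, at $B$ or at $V_j$, yields
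$$B^{p-1}(\bar B-B)+\sum_ja_j(\bar V_j-V_j)\le o(F).$$
By Lemma 2(a) and (6.4),
$$B^{p-1}(\bar B-B)\ge B^{p-1}\sum_j\tau_j^2\{(1-m_j)^2-(1-w_j)^2\}\ge-2\sum_ja_jv_jw_j(m_j-w_j).$$
Consequently,
$$\sum_ja_j(\bar V_j-2w_jv_jm_j+w_j^2v_j)\le o(F).\tag{6.7}$$

We may replace $\bar V_j$ by $\bar{\mathbb E}\delta_j^2$ in (6.7). Indeed, by (6.6), the resulting change is
$$\sum_ja_j\bar{\mathbb E}\{(\mathbb E_\omega\delta_j)^2\}\le\|\mathscr V\|_\infty^{p-1}(2\|u\|^2+2\bar B)=o(F).$$
Hölder's inequality and (6.6) then also give $\sum_ja_j\bar{\mathbb E}\delta_j^2=O(F)$.

*Step 3: $\delta$ is close to a linear estimator.* Define
$$S_j=\frac1{n\lambda_j}\sum_iX_{ij}(y_i-\langle X_i,\beta_0\rangle),\qquad\tilde S_j=\frac{\tau_j}{t_j}\tanh H_j .$$
The first is a function of the data alone. The second satisfies $\bar{\mathbb E}(\delta_j\tilde S_j)=v_jm_j$, by Lemma 2(b). The difference
$$S_j-\frac{\tau_j}{t_j}H_j=\frac1{n\lambda_j}\sum_iX_{ij}\langle X_i,u-\omega_j\tau_j\phi_j\rangle$$
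has second moment at most $v_j\sum_lt_l/n$. Since $|x-\tanh x|\le x^2$, the difference $\tau_jH_j/t_j-\tilde S_j$ has second moment at most $Cv_jt_j$. Also $\bar{\mathbb E}(\tau_jH_j/t_j)^2=v_j\{1+O(t_j)\}$. Hence, by (6.5),
$$\bar{\mathbb E}(S_j-\tilde S_j)^2=o(v_j),\qquad\bar{\mathbb E}S_j^2=v_j\{1+o(1)\},$$
uniformly in $j$.

Put $D=\sum_ja_j(\delta_j-w_jS_j)^2$ and expand the square. By the Cauchy–Schwarz inequality, replacing $S_j$ by $\tilde S_j$ in the cross term changes $\bar{\mathbb E}D$ by at most $o(1)(F\sum_ja_j\bar{\mathbb E}\delta_j^2)^{1/2}=o(F)$. Therefore (6.7) gives $\bar{\mathbb E}D=o(F)$.

*Step 4: transfer to $\beta_0$.* Every event $\mathcal A$ satisfies
$$\mathbb P_0(\mathcal A)\log\{1/\bar{\mathbb P}(\mathcal A)\}\le\mathrm{KL}(\mathbb P_0\,\|\,\bar{\mathbb P})+\log2.$$
The right side is bounded, so $D/F\to0$ in $\mathbb P_0$-probability.

Under $\mathbb P_0$, conditioning on the errors shows that $\sum_ja_jw_j^2S_j^2$ is distributed as $(\chi_n^2/n)\sum_jV_j^p\xi_j^2$, with independent standard Gaussian $\xi_j$. Since $\max_jV_j^p=o(F)$, its ratio to $F$ tends to one in probability. By the triangle inequality, so does $\sum_ja_j\delta_j^2/F$. Fatou's lemma, Hölder's inequality and (2.1) now give
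$$\{1-o(1)\}F\le\sum_ja_j\mathbb E_0\delta_j^2\le F^{1-1/p}R_p(\delta,\beta_0).$$
Thus $R_p(\delta,\beta_0)\ge\{1-o(1)\}\|\mathscr V\|_p$. The reverse inequality is contained in (4.1).

(b) We use a construction of Hodges type. Given $\mathbf X$, the element $\hat Z$ is centred Gaussian with covariance $\hat{\mathscr V}=\sigma^2n^{-1}\hat{\mathscr K}\hat{\mathscr K}_\rho^{-2}$. The operator concavity of $x/(x+\rho)$ gives $\mathbb E\operatorname{tr}(\hat{\mathscr K}\hat{\mathscr K}_\rho^{-1})\le\operatorname{tr}\mathscr T$. Hence
$$\|\hat{\mathscr V}\|_\infty\le\frac{\sigma^2}{n\rho}\le C\|\mathscr V\|_2,\qquad\mathbb E\|\hat{\mathscr V}\|_2^2\le\Big(\frac{\sigma^2}{n\rho}\Big)^2\operatorname{tr}\mathscr T\le C\|\mathscr V\|_2^2.\tag{6.8}$$

Since $p<2$, we can choose $s=s_n=o(\|\mathscr V\|_p)$ such that $\|\mathscr V\|_2+\|b(\beta_0)\|^2=o(s)$. Let
$$Q=\|\hat\beta_{TR}-\beta_0\|^2-\operatorname{tr}\hat{\mathscr V},\qquad\mathcal A=\{Q\le s\},\qquad\delta=\beta_0\mathbf 1_{\mathcal A}+\hat\beta_{TR}\mathbf 1_{\mathcal A^c}.$$

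Take any $\beta\in\mathcal H$ and put $\mu=\beta+\hat b-\beta_0$. Given $\mathbf X$, the statistic $Q$ has mean $\|\mu\|^2$ and variance at most $2\|\hat{\mathscr V}\|_2^2+4\|\hat{\mathscr V}\|_\infty\|\mu\|^2$. Applying Chebyshev's inequality when $\|\mu\|^2\ge2s$, we get
$$\|\mu\|^2\,\mathbb P(\mathcal A\mid\mathbf X)\le2s+4\|\hat{\mathscr V}\|_2^2/s+16\|\hat{\mathscr V}\|_\infty .$$
By (6.8), $\mathbb E\|\mathbf 1_{\mathcal A}\mu\|^2\le Cs$, uniformly in $\beta$.

Let $\zeta=\mathbb E(\mathbf 1_{\mathcal A^c}\hat Z\mid\mathbf X)$, so that $\|\zeta\|^2\le\|\hat{\mathscr V}\|_\infty$. Then
$$\delta-\beta=\{\hat b+(\mathbf 1_{\mathcal A^c}\hat Z-\zeta)\}+\zeta-\mathbf 1_{\mathcal A}\mu .$$
The term in round brackets is conditionally centred, with conditional covariance at most $\hat{\mathscr V}$. It follows that
$$R_p(\delta,\beta)^{1/2}\le R_p(\hat\beta_{TR},\beta)^{1/2}+Cs^{1/2}.$$
Since $R_p(\hat\beta_{TR},\beta)\ge N_p(\hat Z)^2\sim\|\mathscr V\|_p$, this proves (4.1) with $\Theta=\mathcal H$.

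Now let $\beta=\beta_0$. Then $\mu=\hat b$, and $\mathbb E\|\hat b\|^2=o(s)$ by Lemma 1(a). The conditional moments of $Q$ give $\mathbb E|Q|=o(s)$, so $\mathbb P(\mathcal A^c)\to0$. Given the errors, $Z$ is Gaussian with covariance $\mathscr V\sum_i\epsilon_i^2/(n\sigma^2)$. Hence $\mathbb E\langle\mathscr WZ,Z\rangle^2\le9\{\operatorname{tr}(\mathscr W\mathscr V)\}^2$ for $\mathscr W\ge0$, and the Cauchy–Schwarz inequality gives
$$N_p(\mathbf 1_{\mathcal A^c}Z)^2\le3\,\mathbb P(\mathcal A^c)^{1/2}\|\mathscr V\|_p .$$
As $\delta-\beta_0=\mathbf 1_{\mathcal A^c}\{\hat b+(\hat Z-Z)+Z\}$, Lemma 1(a) yields $R_p(\delta,\beta_0)=o(\|\mathscr V\|_p)$. ∎

**Proof of Theorem 2.** Fix $\beta_0\in\mathcal B_\eta(d/2)$. Apply Lemma 2 with
$$J=\{k+1,\dots,2k\},\qquad t_j=t=c_2nk^{-(\nu+\alpha+1)}\le c_2 .$$
Let $v_-$ and $v_+$ be the smallest and largest $v_j$ over $J$. Both are of order $k^\alpha/n$, so $\tau_j^2\asymp c_2k^{-2\eta}$. Choose $c_2$ so small that $\beta_0+u\in\mathcal B_\eta(d)$ and $c_2v_+\le v_-/64$. Then choose $c_1$ so that $c_1k^{-\nu}\le k\min_j\tau_j^2/4$.

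By (2.1), $\bar B\le c_1k^{-\nu}$. Lemma 2(a) gives $\sum_j(1-m_j)^2\le k/4$, and hence $\sum_jm_j^2\ge k/4$.

(a) Lemma 2(b) and the Cauchy–Schwarz inequality give $\bar{\mathbb E}\delta_j^2\ge v_jm_j^2/4$. Thus
$$\sum_j\bar{\mathbb E}(\delta_j-\omega_j\tau_j)^2\ge\sum_j\big(\tfrac12\bar{\mathbb E}\delta_j^2-\tau_j^2\big)\ge\frac{kv_-}{32}-ktv_+\ge\frac{kv_-}{64}.$$
By (2.1) and Hölder's inequality, the left side is at most $k^{1-1/q}\bar R_q(\delta,\eta)$. This proves (a).

(b) Let $L_\omega=d\mathbb P_\omega/d\mathbb P_0$, and let $\Lambda_j$ be the average of $\omega_jL_\omega$ over $\omega$. Then $\mathbb E_0(\delta_j\Lambda_j)=\tau_jm_j$. We bound $\mathbb E_0\Lambda_j^2$.

Take sign vectors $\omega,\omega'$, with perturbations $u,u'$, and let $x=\sum_j\omega_j\omega_j'$. The Gaussian variables $G=\langle X,u\rangle/\sigma$ and $G'=\langle X,u'\rangle/\sigma$ have covariance $tx/n$ and common variance $a=kt/n=c_2k^{-\nu-\alpha}\le1/4$. Integrating out the errors, and using the independence of $G+G'$ and $G-G'$, we find
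$$\mathbb E_0(L_\omega L_{\omega'})=(\mathbb Ee^{GG'})^n=\{(1-tx/n)^2-a^2\}^{-n/2}=:f(x).$$
For real $|x|\le k$, the expression in braces is at least $1/2$ and at least $1-2t|x|/n-a^2$. Since $-\log(1-z)\le2z$ for $0\le z\le9/16$, it follows that
$$f'(x)\le3tf(x)\le3t\exp(2t|x|+na^2).$$
Here $na^2\le kt^2$ if $k\le n$, and $na^2\le1$ otherwise.

Let $S$ be a sum of $k-1$ independent signs, so that $\mathbb Ee^{2t|S|}\le2e^{2kt^2}$. Then
$$\mathbb E_0\Lambda_j^2=\tfrac12\mathbb E\{f(S+1)-f(S-1)\}\le Cte^{3kt^2}.$$
The Cauchy–Schwarz inequality gives $\mathbb E_0\delta_j^2\ge cv_jm_j^2e^{-3kt^2}$. Sum over $J$, and use $R_q(\delta,\beta_0)\ge k^{1/q-1}\sum_j\mathbb E_0\delta_j^2$ and $kt^2=c_2^2n^2k^{-(2\nu+2\alpha+1)}$. ∎

**Proof of Theorem 3.** Let $k=\lceil n^{1/(\nu+\alpha+1/p)}\rceil$. Either $\bar R_p(\delta,\eta)>c_1k^{-\nu}$, or Theorem 2(a) applies with $q=p$. In both cases $\bar R_p(\delta,\eta)\ge cn^{-\gamma_p(\eta)}$. The matching upper bound follows on taking $r_0\asymp k$ in Theorem 4, whose proof does not use the present result.

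If $\rho\asymp k^{-\alpha}$, then $\|\mathscr V\|_p\asymp k^{-\nu}$ and
$$\|b(\beta)\|^2\le C\sum_j\langle\beta,\phi_j\rangle^2\min\{1,(j/k)^{2\alpha}\}.\tag{6.9}$$
When $\nu<2\alpha$, the right side is $O(k^{-\nu})$ on $\mathcal B_\eta(d)$, and $\rho^2+1/n=o(k^{-\nu})$. Parts (b) and (c) of Lemma 1 complete the proof. ∎

**Proof of Corollary 1.** Let $k=\lfloor c'n^{1/(\nu+\alpha+1/p)}\rfloor$ with $c'$ small. Since $p>1$, both hypotheses of Theorem 2 hold for large $n$. If $p\ge2$, then $n^2k^{-(2\nu+2\alpha+1)}=O(1)$. All the claims follow by substitution. ∎

**Proof of Theorem 4.** Let $k\ge r_0$ be a power of two with $k^\alpha=o(n)$, let $\beta\in\mathcal B_\eta(d)$, and let $n$ be large. On the event $\Omega$ of Lemma 3, every power of two up to $k$ is eligible, and every eligible $r$ is at most $M$.

*Step 1: the tests.* Let $Y$ be chi-squared with $D$ degrees of freedom and non-centrality $\mu$. By Birgé (2001, Lemma 8.1), with probability at least $1-2e^{-x}$,
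$$|Y-D-\mu|\le2\sqrt{(D+2\mu)x}+2x\le\mu/2+2\sqrt{Dx}+6x .$$
Apply this given $\mathbf X$, with $x=6\log n$, to the sum of $z_j^2/\sigma^2$ over each $I_r$ and over $n/2<j\le n$. Let $\Omega'$ be the part of $\Omega$ on which all these bounds hold. Its complement has probability $O(n^{-5})$.

On $\Omega$, the last sum has non-centrality at most $Cn^{1-\alpha}\le1$. Thus, on $\Omega'$, $|\hat\sigma^2/\sigma^2-1|$ is at most an absolute multiple of $\sqrt{\log n/n}$. Writing $\mu_r=n\sigma^{-2}\sum_{j\in I_r}\hat\lambda_j\theta_j^2$, we deduce that
$$|Q_r/\sigma^2-\mu_r|\le\mu_r/2+A_1h_r$$
for an absolute constant $A_1$. Take $A_0=2A_1+3$. Then $\mu_r\ge h_r$ if $r$ is significant, and $\mu_r\le Ch_r$ if it is not. By Lemma 3, for eligible $r$ on $\Omega'$,
$$\sum_{j\in I_r}\theta_j^2\ge\frac{c_3r^\alpha h_r}{n}\ \text{ if $r$ is significant},\qquad\sum_{j\in I_r}\theta_j^2\le\frac{Cr^\alpha h_r}{n}\ \text{ otherwise}.\tag{6.10}$$

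Eligibility and (2.3) ensure that $\|\hat\beta_{AH}-\beta\|\le\|\beta\|+\sigma(\sum_{j\le n}\xi_j^2)^{1/2}$ always. By the Cauchy–Schwarz inequality, the complement of $\Omega'$ contributes $O(1/n)$ to the risk.

*Step 2: the bias.* For $\rho=\hat\lambda_r$, write $\hat\beta_{r,\rho}-\beta=b_r+Z_r$, where $b_r$ is the conditional mean given $\mathbf X$. Then $\|b_r\|\le\|\hat{\mathscr Q}_r\beta\|$. On $\Omega'$ we have $\hat r\ge r_0$, and no $r$ with $\hat r<r\le k$ is significant. Summing (6.10) over these dyadic $r$ gives
$$\|b_{\hat r}\|^2\le\|\hat{\mathscr Q}_k\beta\|^2+C\,\mathbf 1\{k>r_0\}\,k^\alpha h_k/n .$$

*Step 3: the noise.* On $\Omega$ and for eligible $r$, the conditional covariance of $Z_r$ has operator norm at most $\sigma^2/(n\hat\lambda_r)\le Cr^\alpha/n$. Its trace is at most
$$\frac{\sigma^2}{n}\Big(\frac r{\hat\lambda_r}+\frac1{\hat\lambda_r^2}\sum_{j>r}\hat\lambda_j\Big)\le\frac{Cr^{\alpha+1}}n .$$
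Its $p$-norm is therefore at most $Cr^{\alpha+1/p}/n$.

Let $r^*$ be the largest eligible $r$ such that $r\le k$ or $\sum_{j\in I_r}\theta_j^2\ge c_3r^\alpha h_r/n$. It depends on the data only through $\mathbf X$, and $\hat r\le r^*$ on $\Omega'$ by (6.10). Hence
$$\mathbf 1_{\Omega'}Z_{\hat r}\otimes Z_{\hat r}\le\mathbf 1_\Omega\sum_{r\le r^*}Z_r\otimes Z_r ,$$
where the sum runs over powers of two. Taking conditional expectations and then norms,
$$N_p(\mathbf 1_{\Omega'}Z_{\hat r})^2\le C\,\mathbb E\{\mathbf 1_\Omega(r^*)^{\alpha+1/p}\}/n\le Ck^{\alpha+1/p}/n+C\,\mathbb E\{\mathbf 1_\Omega\|\hat{\mathscr Q}_k\beta\|^2\}.$$
The last step uses $h_r\ge r^{1/p}$, and the fact that $I_{r^*}$ lies beyond $k$ when $r^*>k$.

*Step 4: the choice of $k$.* Together with Lemma 3, these bounds give
$$\bar R_p(\hat\beta_{AH},\eta)\le C\big(k^{-\nu}+k^{\alpha+1/p}/n+\mathbf 1\{k>r_0\}\,k^\alpha h_k/n\big).$$
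Let $k_*$ be a power of two with $k_*^{-\nu}\asymp\psi_p(\eta)$. Then $k_*^\alpha h_{k_*}/n\asymp\psi_p(\eta)$ and $k_*^\alpha=o(n)$. Taking $k=\max(r_0,k_*)$ proves the theorem. ∎

**Proof of Theorem 5.** (a) Let $g_0=1-(\alpha+1/p)/(\nu+\alpha+1/2)$ and $k=\lceil(Ln^2/\log n)^{1/(2\nu+2\alpha+1)}\rceil$. For large $n$ we have $k\ge n^{1/(\nu+\alpha+1)}$, and the lower bound in Theorem 2(b) with $q=p$ is at least $n^{-g_0-C/L-o(1)}$. Choose $L$ so that $g_0+C/L<g$. That bound is then violated for all large $n$, so the hypothesis on $\delta_n$ in Theorem 2 must fail. Hence $\bar R_p(\delta_n,\eta)>c_1k^{-\nu}\asymp\psi_p(\eta)$.

(b) If $e(\eta)\le\gamma_2(\eta)$ for all $\eta$, take $\kappa=0$. Otherwise, let $\kappa$ be the supremum of $e(\eta)/(2\eta-1)$ over those $\eta$ with $e(\eta)>\gamma_2(\eta)$. By construction, $e(\eta)\le\max\{\kappa(2\eta-1),\gamma_2(\eta)\}$ for all $\eta$.

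Take any $\eta$ and $\kappa'$ with $\gamma_2(\eta)<\kappa'\nu<e(\eta)$. For large $n$, Theorem 2(b) applies with $k=\lceil n^{\kappa'}\rceil$, and its exponential factor tends to one. Thus $R_p(\delta_n,0)\ge cn^{\kappa'(\alpha+1/p)-1}$. Since every class contains $0$, we get $e(\eta')\le1-\kappa'(\alpha+1/p)$ for every $\eta'>1/2$. Taking the supremum over $\eta$ and $\kappa'$ gives the same inequality with $\kappa$. As $e$ is positive somewhere, $\kappa<1/(\alpha+1/p)$.

The converse follows from Theorem 4, because $\kappa\alpha<1$. ∎
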